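# A short proof for size-constrained 2-clustering in the Manhattan plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertoni, Goldwurm, Lin and Pini showed that optimal 2-clusterings of $n$ points in the plane under $\ell_1$-norm can be found, for all cluster sizes together, in $O(n^3\log n)$ time and $O(n)$ space. We give a short, self-contained proof, which also lowers the time to $O(n^3)$ in the same model of unit-cost real arithmetic. One formula defines $O(n^2)$ lists of the points, and for every size constraint an optimal solution is obtained by cutting one of these lists in two. The proof needs no classification of separating curves, no search trees and no assumption of general position.

**Keywords:** exact algorithms, clustering, size constraints, Manhattan distance, medians.

## 1 Introduction

A distance clustering problem asks to divide a set of points into groups so that each group lies close to a centre of its own. In the size-constrained variant, the number of points in each group is prescribed. This changes the geometry of the problem, because a point can no longer always be assigned to its nearest centre.

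The case of two clusters has received particular attention. For $\ell_p$-norms with $p>1$ it is NP-hard in arbitrary dimension, while on the line it is solvable in polynomial time for integer $p$ [3]. In the Euclidean plane, with squared distances, all size constraints can be handled in $O(n^2\log n)$ time [6].

For the plane with $\ell_1$-norm, Bertoni, Goldwurm, Lin and Pini [2] solve the problem for all sizes in $O(n^3\log n)$ time and $O(n)$ space. They classify the curves separating optimal clusters into eight types and sweep over the curves of each type. During the sweep they maintain the clusters in augmented red-black trees and update the weights by a set of case rules. The proof of the classification and the update rules are omitted in [2], and the sweep is written out for one type. The later article [6] gives an $O(n^2\log n)$ algorithm for a single size, together with a version for all sizes. It again relies on separation results and extended red-black trees.

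Here we prove the theorem of [2], with time $O(n^3)$, by a shorter route. We describe the candidate clusters by a single formula with three integer parameters, which comes from distributing a sum over minima and maxima. Raising a parameter by one adds at most one point, and this settles all ties between distances. When two parameters are fixed, the candidates are prefixes of a list known in advance, so their weights can be computed with a linked list and one pointer.

Several ingredients come from earlier work. Comparing points by the difference of their distances to the two centroids is the idea behind the separation results of [2, 3]. Sorting by $x$, $y$ and $x+y$, with the last order scanned innermost, is taken from [2]. Tracking medians by deleting from a sorted linked list in reverse order is a known technique, used by Suomela [7] for median filtering. A parity-based update of 2-medians costs appears in [4, Appendix D.2]. Our contribution is the formula and its use in Section 3. The borrowed steps are proved here as well.

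## 2 Problem definition

Let $X=\{p_1,\dots,p_n\}$ consist of $n\ge2$ points $p_i=(x_i,y_i)$, and let $\|(x,y)\|=|x|+|y|$. The *weight* of a nonempty cluster $A\subseteq X$ is

$$W(A)=\min_{\mu\in\mathbb R^2}\sum_{p\in A}\|p-\mu\| ,$$

and any minimizer $\mu$ is a *centroid* of $A$. A bipartition $\{A,B\}$ of $X$ has weight $W(A,B)=W(A)+W(B)$.

The two coordinates are minimized independently, so $W(A)$ is a sum of two one-dimensional weights of the form $\min_\mu\sum_i|z_i-\mu|$. We use the standard fact that this minimum is attained at every *median*, that is, at every $\mu$ such that at most half of the $z_i$ are smaller than $\mu$ and at most half are larger.

**Definition 1 (Full size-constrained 2-clustering in $\mathbb R^2$ under $\ell_1$-norm).** *Given $X$, find for each $m=1,\dots,\lfloor n/2\rfloor$ a bipartition of minimum weight among those with cluster sizes $m$ and $n-m$.*

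As in [2], a real number takes unit space, and additions, subtractions and comparisons take unit time. Also as in [2], each solution is returned as its weight together with a constant number of indices that identify it, since listing all solutions explicitly takes quadratic space.

## 3 Separation results

In this section we construct $O(n^2)$ lists whose prefixes include an optimal cluster for every size constraint.

Sort $X$ in nondecreasing order of $x$, of $y$ and of $x+y$, breaking ties by index. Let $P_i$, $Q_i$ and $D_i$ be the sets of the first $i$ points in these three orders, respectively. By convention, these sets are empty for $i\le0$ and equal to $X$ for $i\ge n$. For integers $0\le u,v\le 2n$ and $0\le t\le n$, define

$$F(u,v,t)=P_{u-n}\;\cup\;Q_{v-n}\;\cup\;(Q_u\cap P_v\cap D_t). \tag{1}$$

Raising one of $u,v,t$ by one changes exactly one of the five sets on the right, by adding one point to it. Hence *such a unit step adds at most one point to $F$ and removes none*.

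Let $\Lambda(u,v)$ be the list of all points of $X$ formed by the following three blocks, each arranged in the $(x+y)$-order:

1. the points of $P_{u-n}\cup Q_{v-n}$;
2. the remaining points of $Q_u\cap P_v$;
3. all other points.

The set $F(u,v,t)$ consists of the first block and an initial part of the second, so *it is a prefix of $\Lambda(u,v)$*.

Now fix two points $\alpha=(c,d)$ and $\beta=(e,f)$ with $c\le e$ and $d\le f$. For $p=(x,y)$ put

$$\kappa(p)=\min\{\max(x,c),\,e\}+\min\{\max(y,d),\,f\},$$

so that $c+d\le\kappa(p)\le e+f$. The identity $|x-c|-|x-e|=2\min\{\max(x,c),e\}-c-e$ and its analogue for $y$ give

$$\|p-\alpha\|-\|p-\beta\|=2\kappa(p)-(c+d+e+f). \tag{2}$$

We first show that formula (1) describes the sets $L(g)=\{p\in X:\kappa(p)\le g\}$.

**Lemma 1 (Threshold Lemma).** *For $c+d\le g<e+f$ we have $L(g)=F(u(g),v(g),t(g))$, where $u(g)$, $v(g)$ and $t(g)$ are nondecreasing functions of $g$.*

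*Proof.* Distributing the sum over the two minima, we get

$$\kappa(p)=\min\{\max(x,c)+f,\ \ e+\max(y,d),\ \ \max(x,c)+\max(y,d),\ \ e+f\}.$$

Since $c+d\le g<e+f$, it follows that $\kappa(p)\le g$ if and only if at least one of these conditions holds:

- (i) $x+f\le g$ and $c+f\le g$;
- (ii) $e+y\le g$ and $e+d\le g$;
- (iii) $c+y\le g$ and $x+d\le g$ and $x+y\le g$.

If $c+f\le g$, we drop the test $c+y\le g$ from (iii). This admits no new point: if $x+y\le g<c+y$, then $y>f$, so the point already satisfies (i). Symmetrically, if $e+d\le g$, we drop the test $x+d\le g$, because a point with $x+y\le g<x+d$ has $x>e$ and satisfies (ii).

Write $\#[\cdot]$ for the number of points of $X$ satisfying a condition, and set $t(g)=\#[x+y\le g]$ and

$$u(g)=\begin{cases}\#[c+y\le g]&\text{if } g<c+f,\\ n+\#[x+f\le g]&\text{otherwise,}\end{cases}\qquad
v(g)=\begin{cases}\#[x+d\le g]&\text{if } g<e+d,\\ n+\#[e+y\le g]&\text{otherwise.}\end{cases}$$

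With these values, the three terms of the union (1) are exactly the sets defined by (i), by (ii) and by what remains of (iii). Each count lies between $0$ and $n$ and is nondecreasing in $g$. Hence the three functions are nondecreasing. □

A size constraint may force us to separate points with the same value of $\kappa$. There can be many such points even in general position: for $\alpha=(0,0)$ and $\beta=(2,1)$, the function $\kappa$ is constant on the quadrant $x\le0$, $y\ge1$. Unit steps take care of this.

**Lemma 2 (Interpolation Lemma).** *For every $m\in\{0,\dots,n\}$ there is a set $A=F(u,v,t)$ of $m$ points such that $\kappa(a)\le\kappa(b)$ for all $a\in A$ and $b\in X\setminus A$.*

*Proof.* Let $g_1<\dots<g_r$ be the values of $\kappa$ on $X$. Take the triple $(0,0,0)$, then the triples given by Lemma 1 for $g_1,\dots,g_{r-1}$, and finally $(2n,2n,n)$. This sequence is nondecreasing in each coordinate, so we can pass through it by unit steps.

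Along the way, $F$ grows from $\emptyset$ to $X=L(g_r)$ by at most one point at a time. We obtain a chain of sets that includes every $L(g_i)$ and also some set $A$ of size $m$. If $b\in X\setminus A$, then $L(\kappa(b))$ is a member of the chain that is not contained in $A$. Therefore $A\subseteq L(\kappa(b))$. □

Call a list *canonical* if it is one of the lists $\Lambda(u,v)$ built from the coordinates $(x_i,y_i)$ or from the reflected coordinates $(x_i,-y_i)$. There are at most $2(2n+1)^2$ canonical lists.

**Theorem 1 (Prefix Theorem).** *For every $m=1,\dots,\lfloor n/2\rfloor$, some optimal bipartition with sizes $m$ and $n-m$ consists of a prefix of a canonical list and the complementary suffix.*

*Proof.* Let $\{A^*,B^*\}$ be optimal for these sizes, with centroids $\alpha=(c,d)$ and $\beta=(e,f)$. Name the clusters so that $c\le e$. Reflection in the $x$-axis preserves all weights and the family of canonical lists, so we may also assume $d\le f$. For $S\subseteq X$ let

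$$\Phi(S)=\sum_{p\in S}\|p-\alpha\|+\sum_{p\in X\setminus S}\|p-\beta\| .$$

By (2),

$$\Phi(S)=2\sum_{p\in S}\kappa(p)-|S|\,(c+d+e+f)+\sum_{p\in X}\|p-\beta\| .$$

Let $A$ be the set of size $|A^*|$ given by Lemma 2. It minimizes the sum of $\kappa$, and hence $\Phi$, among the subsets of that size. Thus

$$W(A,X\setminus A)\le\Phi(A)\le\Phi(A^*)=W(A^*,B^*).$$

So $\{A,X\setminus A\}$ is optimal, and $A=F(u,v,t)$ is a prefix of $\Lambda(u,v)$. □

## 4 Computing the weights of prefixes

It remains to evaluate all prefixes of a given list. It is enough to do this for one coordinate at a time.

**Proposition 1.** *Given real numbers $z_1,\dots,z_n$ and a permutation that sorts them, the weights $w_j=\min_\mu\sum_{i\le j}|z_i-\mu|$, for all $j=1,\dots,n$, can be computed in $O(n)$ total time and space.*

*Proof.* Let $\mu_j$ be the $\lceil j/2\rceil$-th smallest of $z_1,\dots,z_j$. To find these numbers, store all the $z_i$ in a sorted doubly linked list, with nodes addressed by $i$. Place a pointer on the node in position $\lceil n/2\rceil$. For $j=n,n-1,\dots,2$, read $\mu_j$ at the pointer and then do the following:

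- if $j$ is odd and node $j$ is at or after the pointer, move the pointer back one node;
- if $j$ is even and node $j$ is at or before the pointer, move the pointer forward one node;
- unlink node $j$.

For $j=2h+1$ the pointer starts in position $h+1$, and for $j=2h$ it starts in position $h$. In both cases it ends in position $h=\lceil (j-1)/2\rceil$ of the shortened list, as required. Each step takes constant time, since two nodes can be compared by their positions in the initial sorted list. Finally, $\mu_1=z_1$.

The middle element of an odd number of values remains a median when any one value is added or removed. Indeed, among $2h+1$ values at most $h$ lie strictly on either side of it. This leaves at most $h$ out of $2h$ after a removal, and at most $h+1$ out of $2h+2$ after an addition.

So if $r$ is the odd number among $j-1$ and $j$, then $\mu_r$ is a median of both $z_1,\dots,z_{j-1}$ and $z_1,\dots,z_j$. Consequently

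$$w_1=0,\qquad w_j=w_{j-1}+|z_j-\mu_r|\quad(j=2,\dots,n),$$

which yields all the weights in linear time. □

## 5 Main algorithm

The algorithm tries every cut of every canonical list. For each size $m$ it keeps the least weight found in $\mathrm{Best}[m]$ and the corresponding cut in $\Pi[m]$.

```
Procedure All-sizes(p_1, ..., p_n)
begin
    Best[m] := ∞ for m = 1, ..., ⌊n/2⌋
    for σ = +1, -1 do
        sort the points by x, by σy and by x + σy
        for all u, v in {0, ..., 2n} do
            (q_1, ..., q_n) := Λ(u, v), built from these three orders
            compute W({q_1, ..., q_j}) and W({q_{j+1}, ..., q_n}), 1 ≤ j < n
            for j = 1, ..., n-1 do
                m := min(j, n-j)
                z := W({q_1, ..., q_j}) + W({q_{j+1}, ..., q_n})
                if z < Best[m] then (Best[m], Π[m]) := (z, (σ, u, v, j))
    return (Best, Π)
end
```

**Theorem 2.** *For any $n\ge2$ points in the plane under $\ell_1$-norm, with unit-cost real arithmetic, the procedure solves the full size-constrained 2-clustering problem in $O(n^3)$ time and $O(n)$ space. Each optimal bipartition can then be listed in $O(n)$ time.*

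*Proof.* Every value compared with $\mathrm{Best}[m]$ is the weight of a bipartition with sizes $m$ and $n-m$. By Theorem 1, one of these bipartitions is optimal. Hence the output is correct.

Sorting takes $O(n\log n)$ time. We keep the sorted orders and the rank of each point in them, so membership in any $P_i$ or $Q_i$ is tested in constant time. Thus $\Lambda(u,v)$ is built in $O(n)$ time by three scans of the third order, one for each block.

The stored orders also give, in linear time, the permutations that sort this list by each coordinate. Applying Proposition 1 to both coordinates, for the list and for its reverse, yields the weights of all prefixes and suffixes in $O(n)$ time. There are $2(2n+1)^2$ iterations, so the total time is $O(n^3)$.

Only a constant number of arrays of length $O(n)$ are in use at any time. To list the solution recorded as $(\sigma,u,v,j)$, rebuild its list and cut it after position $j$. □

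The least entry of $\mathrm{Best}$ also solves the unconstrained 2-clustering problem in the Manhattan plane, within the same bounds.

## 6 Conclusions

We have reproved the theorem of [2] for all planar inputs and removed the logarithmic factor from its running time. Formula (1) replaces the eight types of curves and their sweeps, and Proposition 1 replaces the red-black trees and their update rules.

For a single prescribed size, the $O(n^2\log n)$ algorithm of [6] remains faster. We do not know whether all sizes can be handled in nearly quadratic time under $\ell_1$-norm, as they can for squared Euclidean distances [1, 6]. For the problem under other norms and in other dimensions, see [3, 5].
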